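# Sparse Recovery in Hilbert Spaces from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the recovery threshold of Pope and Bölcskei for signals that occupy few subspaces, of arbitrary dimension, of a Hilbert space. One elementary inequality yields their kernel uncertainty relation, their spark bound, and their coherence-based guarantees for P0, basis pursuit, and orthogonal matching pursuit. It also shows that the least-squares steps of the greedy algorithm are solvable in infinite dimensions. No pseudo-inverse, Neumann series, or eigenvalue bound is needed. We further show that their uncertainty relation for pairs of operators fails as printed, and we derive the corrected relation from the same inequality.

## I. Introduction

A basic result of sparse signal recovery says that fewer than $(1+1/\mu)/2$ nonzero coefficients can be recovered in a dictionary of coherence $\mu$. Recovery is possible by P0-minimization, by basis pursuit (BP), and by orthogonal matching pursuit (OMP) [2]–[5]. Pope and Bölcskei [1] stated this result, without proof, for signals in a finite sum of Hilbert spaces. We prove it in that generality and with the same constants, which covers Theorems 1–4 of [1].

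The proofs known to us for special cases follow one of two routes. The first treats BP and OMP together through a condition on a pseudo-inverse, which must then be verified by a Neumann series [5], [6]. The second is more direct, but estimates the Gram matrix three times: on kernel vectors for BP, at a largest coefficient for OMP, and through its eigenvalues for injectivity on the support [9, Ch. 5].

Here the Gram operator is estimated once, in Lemma 1, and that estimate performs all three tasks. Scalar forms of the estimate are known from work on uncertainty relations [11]–[13]. The simplification consists in showing that the whole recovery theorem needs no other estimate. Section V gives the comparison and the attributions, and Section VI treats the remaining result of [1], its Theorem 5.

*Notation:* $\mathscr H$ and $\mathscr G$ are Hilbert spaces. We write $\|\cdot\|$ for their norms and for operator norms, and $\varphi^H$ for the adjoint of $\varphi$. We fix a decomposition $\mathscr H=\bigoplus_{i=1}^n\mathscr H^{(i)}$ into finitely many nonzero closed subspaces, with bounded component maps $x\mapsto x^{(i)}$. For an index set $\mathcal S$, let $x^{(\mathcal S)}=\sum_{i\in\mathcal S}x^{(i)}$ and $\mathscr H^{(\mathcal S)}=\bigoplus_{i\in\mathcal S}\mathscr H^{(i)}$.

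The support of $x$ is $\{i:x^{(i)}\neq0\}$, and $\|x\|_0$ is its cardinality. We put $\|x\|_1=\sum_i\|x^{(i)}\|$, so that $\|x\|\le\|x\|_1$. For $0\le\varepsilon\le1$, the signal $x$ is *$\varepsilon$-concentrated* to $\mathcal S$ if $\|x^{(\mathcal S)}\|_1\ge(1-\varepsilon)\|x\|_1$. Finally, $[\alpha]^+=\max\{\alpha,0\}$.

## II. Sampling Model

A *sampling operator* is a bounded linear map $\Phi\colon\mathscr H\to\mathscr G$ whose restrictions $\varphi_i$ to the subspaces $\mathscr H^{(i)}$ satisfy
$$
\omega_i=\omega_{\min}(\varphi_i):=\inf_{\|y\|=1}\|\varphi_iy\|>0 .
$$
In [1], positivity is inferred from injectivity of $\varphi_i$. In infinite dimensions it has to be assumed. Nothing is lost, because both the coherence and the greedy selection rule of [1] divide by $\omega_i$.

The *normalization* $\tilde\Phi$ of $\Phi$ is the sampling operator with restrictions $\tilde\varphi_i=\varphi_i/\omega_i$. The bijection $x\mapsto\tilde x=\sum_i\omega_ix^{(i)}$ preserves supports and satisfies $\tilde\Phi\tilde x=\Phi x$.

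## III. Coherence and Correlation

The first definition is taken from [1].

**Definition 1 (Coherence and spark).** For a sampling operator $\Phi$, let
$$
\mu_{\mathscr H}(\Phi)=\max_{i\ne j}\frac{\|\varphi_i^H\varphi_j\|}{\omega_i^2},\qquad
\operatorname{spark}(\Phi)=\min_{h\in\ker\Phi\setminus\{0\}}\|h\|_0 .
$$
An empty maximum is $0$ and an empty minimum is $\infty$.

Since $\|\varphi_i^H\varphi_j\|=\|\varphi_j^H\varphi_i\|$, for $i\neq j$ this norm is at most $\mu_{\mathscr H}(\Phi)\min\{\omega_i^2,\omega_j^2\}\le\mu_{\mathscr H}(\Phi)\,\omega_i\omega_j$. Hence
$$
\mu_{\mathscr H}(\tilde\Phi)\le\mu_{\mathscr H}(\Phi). \tag{1}
$$
From now on, $\mu$ is any number with $\mu\ge\mu_{\mathscr H}(\Phi)$, and $1/0=\infty$. The statements of [1] are the case $\mu=\mu_{\mathscr H}(\Phi)$.

**Definition 2 (Correlation).** For $r\in\mathscr G$, let
$$
c_i(r)=\|\varphi_i^Hr\|/\omega_i^2,\qquad c(r)=\max_i c_i(r).
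$$

Each $c_i$ is a seminorm. The triangle inequality and Definition 1 therefore give
$$
c_i(\Phi x)\le\mu\|x\|_1\qquad\text{whenever }x^{(i)}=0. \tag{2}
$$

## IV. Proof of the Recovery Thresholds

We begin with the inequality on which the paper rests.

**Lemma 1.** For every $x\in\mathscr H$ and every index set $\mathcal S$,
$$
(1+\mu)\,\|x^{(\mathcal S)}\|_1\le|\mathcal S|\,\bigl(\mu\|x\|_1+c(\Phi x)\bigr). \tag{3}
$$

*Proof.* Let $y=x^{(i)}$. By Cauchy–Schwarz, $\omega_i^2\|y\|^2\le\|\varphi_iy\|^2\le\|y\|\,\|\varphi_i^H\varphi_iy\|$. Together with (2), applied to $x-y$, this gives
$$
\|y\|\le c_i(\Phi y)\le c_i(\Phi x)+c_i(\Phi(x-y))\le c(\Phi x)+\mu\bigl(\|x\|_1-\|y\|\bigr).
$$
Add $\mu\|y\|$ to both sides and sum over $i\in\mathcal S$. ∎

On the kernel of $\Phi$, the correlation term vanishes. This gives [1, Th. 1], where the zero signal is tacitly excluded.

**Theorem 1 (Kernel uncertainty relation).** If $h\in\ker\Phi\setminus\{0\}$ is $\varepsilon$-concentrated to $\mathcal S$, then $\mu>0$ and
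$$
|\mathcal S|\ge(1-\varepsilon)(1+\mu^{-1}).
$$
In particular, $\operatorname{spark}(\Phi)\ge1+\mu^{-1}$.

*Proof.* Put $x=h$ in (3) and divide by $\|h\|_1$ to get $(1+\mu)(1-\varepsilon)\le\mu|\mathcal S|$. This applies in particular to the support of $h$ with $\varepsilon=0$, which gives $\mu>0$ and the spark bound. ∎

We now recall the three methods of [1] for recovering $v$ from $z=\Phi v$. The problems $\mathscr H$-P0 and $\mathscr H$-BP minimize $\|u\|_0$ and $\|u\|_1$, respectively, over all $u$ with $\Phi u=z$. The algorithm $\mathscr H$-OMP starts from $k=0$, $\mathcal S_0=\varnothing$, and $v_0=0$. While the residual $r_k=z-\Phi v_k$ is nonzero, it carries out the following iteration.

1. Choose $\ell$ maximizing $\|\varphi_\ell^Hr_k\|/\omega_\ell$, and put $\mathcal S_{k+1}=\mathcal S_k\cup\{\ell\}$.
2. Let $v_{k+1}$ minimize $\|z-\Phi u\|$ over $u\in\mathscr H^{(\mathcal S_{k+1})}$, and increase $k$ by one.

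The main theorem comprises [1, Ths. 2–4].

**Theorem 2 (Recovery).** Let $z=\Phi v$ and $s=\|v\|_0$. If $s<\operatorname{spark}(\Phi)/2$, then $v$ is the unique minimizer of $\mathscr H$-P0. If
$$
s<\tfrac12(1+\mu^{-1}),\qquad\text{that is,}\qquad 2s\mu<1+\mu, \tag{4}
$$
then $v$ is the unique minimizer of both $\mathscr H$-P0 and $\mathscr H$-BP. Under (4), moreover, $\mathscr H$-OMP is well defined and returns $v$ after exactly $s$ iterations, however ties are broken.

*Proof.* Let $\mathcal S$ be the support of $v$.

*P0 and BP.* Every other feasible point is $v+h$ with $h\in\ker\Phi\setminus\{0\}$. For $p\in\{0,1\}$, the triangle inequality gives
$$
\|v+h\|_p=\|v+h^{(\mathcal S)}\|_p+\|h^{(\mathcal S^c)}\|_p\ge\|v\|_p+\|h\|_p-2\|h^{(\mathcal S)}\|_p .
$$
So it suffices to show that $2\|h^{(\mathcal S)}\|_p<\|h\|_p$. For $p=0$, this holds when $2s<\operatorname{spark}(\Phi)$, and hence under (4) by Theorem 1. For $p=1$, (3) and (4) give
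$$
2\|h^{(\mathcal S)}\|_1\le\frac{2s\mu}{1+\mu}\|h\|_1<\|h\|_1 .
$$

*OMP.* If $s=0$, the algorithm stops at once, so let $s\ge1$. Replacing $(\Phi,v)$ by $(\tilde\Phi,\tilde v)$ leaves Step 1 unchanged and only changes variables in Step 2. By (1), we may therefore assume that all $\omega_i=1$. Step 1 then maximizes $c_\ell(r_k)$. For $x\in\mathscr H^{(\mathcal S)}$, (3) and (4) read
$$
c(\Phi x)\ge\beta\|x\|_1,\qquad \beta:=\frac{1+\mu}{s}-\mu>\mu. \tag{5}
$$
Since $c(\Phi x)\le\|\Phi\|\,\|\Phi x\|$, it follows that $\Phi$ is bounded below on $\mathscr H^{(\mathcal S)}$. Thus $\Phi$ is injective with closed range on each $\mathscr H^{(\mathcal T)}$, $\mathcal T\subseteq\mathcal S$. On such a subspace, Step 2 has a unique solution, and its residual is orthogonal to $\Phi\mathscr H^{(\mathcal T)}$.

Suppose that $\mathcal S_k\subseteq\mathcal S$ and $|\mathcal S_k|=k<s$, as is true for $k=0$. Then $x=v-v_k$ is a nonzero element of $\mathscr H^{(\mathcal S)}$, and $r_k=\Phi x$. By (5), the largest correlation of $r_k$ exceeds $\mu\|x\|_1$, so $r_k\ne0$. The correlations outside $\mathcal S$ are at most $\mu\|x\|_1$ by (2), and those in $\mathcal S_k$ vanish by orthogonality. Step 1 therefore selects an index in $\mathcal S\setminus\mathcal S_k$. By induction $\mathcal S_s=\mathcal S$, and then $v_s=v$ and $r_s=0$. ∎

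## V. Discussion of the Proof

Lemma 1 shows why BP and OMP share a threshold. Put $\theta=\mu/(1+\mu)$.

* A component of a kernel vector carries at most the fraction $\theta$ of its $1$-norm. For BP to fail, $s$ components must carry half of that norm.
* If OMP selects an index outside the support, then (after normalization) $c(\Phi x)\le\mu\|x\|_1$ for the current error $x$. A component of $x$ then carries at most the fraction $2\theta$ of its $1$-norm, while $s$ components carry all of it.

Either failure forces $2s\theta\ge1$, which is the negation of (4).

### A. Sparse vectors

For matrices with unit-norm columns, the shortest complete treatment known to us combines the null-space proof for BP [2]–[4] with the largest-coefficient proof for OMP [8]; see [9, Ch. 5]. Its three estimates become three uses of (3).

| Task | Separate argument | Use of (3) |
|---|---|---|
| Null-space property | Row estimate on kernel vectors | $c(\Phi x)=0$ |
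| Correct greedy selection | Estimate at a largest coefficient | $x^{(\mathcal S)}=x$, giving (5) |
| Solvability of least squares | Geršgorin's disc theorem | (5) again |

The last row matters most in the present setting. In infinite dimensions, injectivity on the support does not make Step 2 solvable, so one would need an operator version of the eigenvalue bound. Inequality (5) already contains the required lower bound.

The triangle-inequality step for P0 and BP is the classical one [2]–[4], and we claim no saving for BP taken alone. The induction on residuals is also standard [5], [10]. The proof of Wang and Shim [10], which concerns only OMP, first bounds a restricted isometry constant. That step is not needed here.

### B. Block-sparse vectors

Eldar, Kuppinger, and Bölcskei [6] treat BP and OMP for blocks of equal finite size by extending Tropp's exact recovery condition [5]. They develop mixed matrix norms, prove for each algorithm that a bound involving a pseudo-inverse is sufficient, and then derive that bound from coherence. None of this machinery appears above. Their threshold follows from (4), as shown in [1, Sec. V-B]. Boufounos, Kutyniok, and Rauhut [7] use the null-space argument to treat P0 and BP for finite-dimensional subspaces of unequal dimensions.

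### C. Relation to other work

The scalar computation behind Lemma 1, including the sum over $\mathcal S$, occurs in the proofs of the uncertainty relations in [11] and [12]. The closest earlier statement is Studer's [13, Lem. 6]. For a matrix $\mathbf A$ with unit-norm columns, its lower bound can be written as
$$
(1+\mu)\|\mathbf x\|_\infty\le\mu\|\mathbf x\|_1+\|\mathbf A^H\mathbf A\mathbf x\|_\infty .
$$
Studer obtains a kernel result, an uncertainty relation, and OMP guarantees that exploit coefficient decay, and he remarks that his proofs extend to blocks. His OMP analysis retains pseudo-inverses and Geršgorin's theorem, and he does not derive the BP guarantee.

We have not been able to consult Pope's dissertation [15], so the comparison above does not cover it.

## VI. Uncertainty Relations for Pairs of Operators

Let $\Phi\colon\mathscr H_1\to\mathscr G$ and $\Psi\colon\mathscr H_2\to\mathscr G$ be sampling operators with restrictions $\varphi_i$ and $\psi_j$. The mutual coherence of [1] and a one-sided variant of it are
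$$
\mu_{\mathscr H}(\Phi,\Psi)=\max_{i,j}\frac{\|\varphi_i^H\psi_j\|}{\omega_{\min}(\varphi_i)\,\omega_{\min}(\psi_j)},\qquad
\nu(\Phi,\Psi)=\max_{i,j}\frac{\|\varphi_i^H\psi_j\|}{\omega_{\min}^2(\varphi_i)} .
$$
Fix $\mu_1\ge\mu_{\mathscr H}(\Phi)$ and $\mu_2\ge\mu_{\mathscr H}(\Psi)$. For index sets $\mathcal U,\mathcal V$ and $\varepsilon_{\mathcal U},\varepsilon_{\mathcal V}\in[0,1]$, put
$$
a=\bigl[(1-\varepsilon_{\mathcal U})(1+\mu_1)-|\mathcal U|\mu_1\bigr]^+,\qquad
b=\bigl[(1-\varepsilon_{\mathcal V})(1+\mu_2)-|\mathcal V|\mu_2\bigr]^+ .
$$
Call a pair $(u,v)$ *concentrated* if $u$ is $\varepsilon_{\mathcal U}$-concentrated to $\mathcal U$ and $v$ is $\varepsilon_{\mathcal V}$-concentrated to $\mathcal V$. With $\mu_1,\mu_2$ equal to the coherences, [1, Th. 5] asserts that every concentrated pair with $\Phi u=\Psi v$ satisfies
$$
|\mathcal U|\,|\mathcal V|\,\mu_{\mathscr H}^2(\Phi,\Psi)\ge ab. \tag{6}
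$$

### A. A counterexample

The assertion fails even for nonzero signals, because rescaling a subspace changes concentration but not mutual coherence. In $\mathbb C^2$, with one-dimensional subspaces, take
$$
\Phi=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad
\Psi=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
u=\begin{pmatrix}2\\1\end{pmatrix},\quad
v=\begin{pmatrix}2\\0\end{pmatrix}.
$$
Then $\Phi u=\Psi v$, both coherences vanish, and $\mu_{\mathscr H}^2(\Phi,\Psi)=1/2$. The pair is concentrated for $\mathcal U=\mathcal V=\{1\}$, $\varepsilon_{\mathcal U}=1/3$, and $\varepsilon_{\mathcal V}=0$. Inequality (6) would read $1/2\ge2/3$.

### B. The corrected relation

One can repair the statement by changing either the constant or the way concentration is measured.

**Theorem 3 (Uncertainty relation).** Let $\Phi u=\Psi v$ with $(u,v)\ne(0,0)$.

(i) If $(u,v)$ is concentrated, then $|\mathcal U|\,|\mathcal V|\,\nu(\Phi,\Psi)\,\nu(\Psi,\Phi)\ge ab$.

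(ii) Let $\tilde u$ and $\tilde v$ be the signals rescaled as in Section II, with respect to $\Phi$ and $\Psi$. If $(\tilde u,\tilde v)$ is concentrated, then (6) holds.

*Proof.* With $c$ the correlation for $\Phi$, the triangle inequality gives $c(\Phi u)=c(\Psi v)\le\nu(\Phi,\Psi)\|v\|_1$. Inserting this in (3), and then exchanging the two operators, we obtain
$$
a\|u\|_1\le|\mathcal U|\,\nu(\Phi,\Psi)\|v\|_1,\qquad
b\|v\|_1\le|\mathcal V|\,\nu(\Psi,\Phi)\|u\|_1 .
$$
If one of the signals is zero, these inequalities force $ab=0$. Otherwise, multiply them and cancel $\|u\|_1\|v\|_1$. This proves (i).

For (ii), apply (i) to $\tilde\Phi\tilde u=\tilde\Psi\tilde v$. The numbers $\mu_1,\mu_2$ remain admissible by (1), and $\nu(\tilde\Phi,\tilde\Psi)=\nu(\tilde\Psi,\tilde\Phi)=\mu_{\mathscr H}(\Phi,\Psi)$. ∎

The multiplication step is that of [11], [12]. A product of two one-sided coherences also appears in Krishna's Banach space version for scalar coefficients [14].

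Rescaling preserves concentration when $\varepsilon_{\mathcal U}=\varepsilon_{\mathcal V}=0$, and also when $\omega_{\min}(\varphi_i)$ and $\omega_{\min}(\psi_j)$ do not depend on $i$ and $j$. In these cases, (ii) proves (6) exactly as printed, for $(u,v)\neq(0,0)$. They include both applications worked out in [1]: dictionaries with unit-norm columns, and shift-invariant spaces with orthonormal generators.

## References

[1] G. Pope and H. Bölcskei, "Sparse signal recovery in Hilbert spaces," in *Proc. IEEE ISIT*, 2012, pp. 1463–1467; arXiv:1205.4583.

[2] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inf. Theory*, vol. 47, pp. 2845–2862, 2001.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, pp. 2197–2202, 2003.

[4] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, pp. 3320–3325, 2003.

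[5] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[6] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, pp. 3042–3054, 2010.

[7] P. Boufounos, G. Kutyniok, and H. Rauhut, "Sparse recovery from combined fusion frame measurements," *IEEE Trans. Inf. Theory*, vol. 57, pp. 3864–3876, 2011.

[8] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, pp. 6–18, 2006.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] J. Wang and B. Shim, "A simple proof of the mutual incoherence condition for orthogonal matching pursuit," arXiv:1105.4408, 2011.

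[11] P. Kuppinger, G. Durisi, and H. Bölcskei, "Uncertainty relations and sparse signal recovery for pairs of general signal sets," *IEEE Trans. Inf. Theory*, vol. 58, pp. 263–277, 2012.

[12] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei, "Recovery of sparsely corrupted signals," *IEEE Trans. Inf. Theory*, vol. 58, pp. 3115–3130, 2012.

[13] C. Studer, "Recovery of signals with low density," technical report, arXiv:1507.02821, revised version.

[14] K. M. Krishna, "Functional Kuppinger-Durisi-Bölcskei uncertainty principle," arXiv:2402.04255, 2024.

[15] G. Pope, "Structured sparse signal recovery in general Hilbert spaces," Ph.D. dissertation, ETH Zurich, 2013.
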